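# Confidence Levels and the Cost of Minimax Optimization by Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a convex problem with $n$ decision variables, the scenario approach uses about $n/(1-\beta)$ samples to find a decision whose loss exceeds the minimax value with probability at most $1-\beta$. It needs each sampled loss function in full. We consider a simulator that returns a single number per run and draws fresh noise every time. Suppose that losses are convex and 1-Lipschitz on $\mathbb R^n$, the feasible set is convex and lies in the unit ball, and the minimax value lies in $[-1,1]$. We show that $n^2\min\{n,\varepsilon^{-2}\}/(1-\beta)$ runs, up to logarithmic factors, suffice to find a decision whose value at risk at level $\beta$ is at most $\varepsilon$ above the minimax value. The distribution is arbitrary, and the method only asks whether each loss exceeds a chosen threshold. For large $n$, small $\varepsilon$ and $\beta\ge1/2$ we prove a lower bound that matches up to logarithmic factors, even when losses are reported exactly. The results extend to uncertain convex constraints observed only through pass/fail trials, provided that a ball of safe decisions is known.

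*Key words:* minimax; confidence level; value at risk; simulation optimization; scenario approach; query complexity

## 1. Introduction

Consider a loss $f(x,\xi)$, where the decision $x$ belongs to a compact convex set $X\subset\mathbb R^n$ and $\xi$ is a random variable with range $Y$. Protection against the worst outcome leads to the problem

$$\mathrm{MnMx}:\qquad \min_{x\in X}f^*(x),\qquad f^*(x):=\sup_{y\in Y}f(x,y),$$

whose optimal value we denote by $v^*$. Anderson, Xu and Zhang (2014) study MnMx as the limit of minimizing conditional value at risk (CVaR) when the confidence level $\beta$ tends to 1. They motivate this with a simulation in which new samples are drawn at every trial decision. There the sampled maximum behaves erratically, while value at risk (VaR) and CVaR at a lower level locate the solution more reliably.

Their convergence theory concerns a different kind of sampling. One sample $\xi^1,\dots,\xi^N$ is held fixed, and the functions $f(\cdot,\xi^j)$ are available at every decision. This is impossible when a run is a physical trial, or when the randomness of a simulator cannot be replayed. So the question raised by their example remains: how many independent runs does it take to approach the minimax value at a given confidence level?

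We call $x\in X$ an *$(\varepsilon,\beta)$-solution* if $\mathrm{VaR}_\beta(f(x,\xi))\le v^*+\varepsilon$, or equivalently

$$\mathrm{Prob}\big(f(x,\xi)>v^*+\varepsilon\big)\le1-\beta. \tag{1}$$

For convex Lipschitz losses, normalized as in Section 2, we show that the number of runs needed in the worst case is

$$\frac{n^2\min\{n,\varepsilon^{-2}\}}{1-\beta}, \tag{2}$$

up to powers of $\log(n/\varepsilon)$, at a fixed probability of success. The upper bound uses one bit from each run. The lower bound allows exact values, and holds for large $n$, small $\varepsilon$ and $\beta\ge1/2$.

### 1.1. A simple example

The following example explains the choice of (1). Let $X=[-1,1]$. With probability $p$ the loss is $(1\pm x)/2$, where the sign is fixed but unknown, and otherwise the loss is zero. Then $v^*=0$, and about $1/p$ runs pass before the sign is seen.

For one of the two signs, any given decision has $f^*(x)\ge1/2$. Since $p$ is arbitrary, no budget can guarantee a small worst case loss. Taking $p=4\varepsilon(1-\beta)$ shows that even a guarantee of $\varepsilon$ on $\mathrm{CVaR}_\beta$ costs order $1/(\varepsilon(1-\beta))$ runs. By contrast, for fixed $n$ we will achieve (1) at a cost that is polylogarithmic in $1/\varepsilon$.

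The difficulty is that VaR is not convex. If $\xi$ is uniform on $\{1,\dots,n\}$ and $f(x,\xi)=|x_\xi|$, then VaR is an order statistic of $|x_1|,\dots,|x_n|$. We will work instead with the convexity of the individual losses, although we never see any one of them at two points.

### 1.2. Earlier work

Criterion (1) is that of the scenario approach, which achieves it with $O(n/(1-\beta))$ fully known loss functions (Calafiore and Campi 2005, Campi and Garatti 2008). Mohajerin Esfahani et al. (2015) convert such guarantees into worst case bounds under a tail condition. If a run reports a subgradient, then every excessive loss supplies a cut, as in Polyak (2001) and Oishi (2007). Subgradient and cutting plane methods then need about $\min\{n,\varepsilon^{-2}\}/(1-\beta)$ runs. Formula (2) is larger by a factor $n^2$.

Most work on one number per run concerns an expected loss with noise of fixed size. The gradient estimates of Flaxman et al. (2005) lead to $O(n^2/\varepsilon^4)$ runs, and Shamir (2013) proves a lower bound of order $n^2/\varepsilon^2$. Lattimore and György (2023) obtain about $n^3/\varepsilon^2$ for unconstrained problems by adapting a Gaussian search distribution; see also Fokkema et al. (2024). A recent preprint (arXiv:2612.49284) reports a dependence on $n$ below cubic in this model. Cardoso and Xu (2019) treat CVaR objectives. The cost in all these results is polynomial in $1/\varepsilon$.

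Our method takes the adaptive Gaussian from Lattimore and György. Shrinking a search distribution after a failed trial also appears in the heuristic of Arnold and Hansen (2012). Our random threshold is a one-bit version of the logarithmic transformation that Lee and Valiant (2016) use for star-convex functions. We expect that their approach would give some polynomial bound for our problem. The contribution here is to determine the power of $n$.

For the lower bound we hide a linear term behind a narrow tube around the graph of a random matrix. We recall this device from a superquadratic lower bound for additive noise (Rajaraman 2026, cited from memory). We use it with noise that grows away from the tube. The analysis combines the integration by parts behind the van Trees inequality (Gill and Levit 1995) with a determinant estimate familiar from linear bandits (Abbasi-Yadkori et al. 2011).

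### 1.3. Plan of the paper

Section 2 gives the method, the upper bound, and consequences for CVaR and for the worst case loss. Section 3 gives the lower bound, and Section 4 treats uncertain constraints. All proofs are in the appendix.

## 2. Mathematical foundations and an upper bound

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $C$ and $c$ denote positive absolute constants.

**Assumption 1.** $X$ is a known nonempty closed convex subset of the unit ball. The function $f$ is measurable, and $f(\cdot,y)$ is convex and 1-Lipschitz on $\mathbb R^n$ for every $y\in Y$.

Other radii and Lipschitz constants are handled by rescaling. Neither $f$ nor the distribution of $\xi$ is known.

**Definition 1.** A *run* at $x\in\mathbb R^n$ returns $f(x,\xi)$ for a new independent copy of $\xi$. A *test* at $(x,u)\in\mathbb R^n\times\mathbb R$ reports only whether $f(x,\xi)>u$, again for a new copy. A *procedure* chooses its runs or tests one after another, and may randomize.

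Runs and tests may be made outside $X$, but the final decision must lie in $X$. Throughout, $\varepsilon,\delta,\beta\in(0,1)$ and $\ell:=\log(12n/(\varepsilon\delta))$.

### 2.1. Searching at a given loss level

Fix a target level $U$ and put $m=\lceil1/(1-\beta)\rceil$. A *block* $\xi^1,\dots,\xi^m$ of independent copies defines the convex 2-Lipschitz function

$$g(x):=\max_{j\le m}f(x,\xi^j)+\mathrm{dist}(x,X)-U-2\varepsilon. \tag{3}$$

For a fresh block, $m$ tests decide whether $g(x)>s$. With a sufficiently large absolute constant $C_0$, set

$$\Lambda=\log\frac{12\sqrt n}{\varepsilon},\quad \omega=\frac1{200\Lambda},\quad \gamma=\frac\omega n,\quad R=C_0n\Lambda^3,\quad a=\sqrt{8\log(6R/\varepsilon)}.$$

The search maintains a normal distribution $N(\mu,\Sigma)$ and starts from $\mu=0$. It has two versions.

* If $\varepsilon^{-2}\le n$, start from $\Sigma=\varepsilon^2I/(4096n)$ and take $\eta=0$ and $T=\lceil2^{18}n\Lambda/(\gamma\varepsilon^2)\rceil$.
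* If $\varepsilon^{-2}>n$, start from $\Sigma=I$ and take $\eta=\omega\gamma/(aR)$ and $T=\lceil16\Lambda R^2/\gamma\rceil$.

The following iteration is repeated $T$ times, with $A=\Sigma^{1/2}$.

1. Record a *candidate* drawn from $N(\mu,\Sigma)$.
2. Independently draw $Z\sim N(0,I)$ and a threshold $s\in[\varepsilon,12\sqrt n]$ with $\log s$ uniform. Put $b=1$ if $g(\mu+AZ)>s$ for a fresh block, and $b=0$ otherwise.
3. Replace $\mu$ by $\mu-\gamma bAZ$, and $\Sigma$ by $A\big(I+\eta b(ZZ^\top-I)\big)^{-1}A$.
4. Project $\mu$ onto the unit ball in the norm defined by $\Sigma^{-1}$. Then reduce to 1 every eigenvalue of $\Sigma$ that exceeds 1.

The distribution of $s$ matters for the following reason. Suppose that $g(x^*)\le0$. Moving a fraction $t$ of the way towards $x^*$ reduces a positive value of $g$ by at least that fraction. Within the range of the thresholds, this lowers the chance of $b=1$ by at least $t/\Lambda$, whatever the size of $g$. Thus large and small excess losses are equally useful, and rare large losses cannot dominate the search.

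**Proposition 1.** *Under Assumption 1, for each $U$ there is a procedure that makes at most $Cn^2\min\{n,\varepsilon^{-2}\}\ell^{10}/(1-\beta)$ tests, and then either returns a point of $X$ or reports failure. With probability at least $1-\delta$ the following hold.*

*(i) Any point $x$ that is returned satisfies $\mathrm{Prob}(f(x,\xi)>U+3\varepsilon)\le1-\beta$.*

*(ii) A point is returned if some $x^*\in X$ satisfies $\mathrm{Prob}(f(x^*,\xi)>U)\le(1-\beta)/(Cn\ell^4)$.*

### 2.2. The upper bound

Bisection on $U$ gives our first main result.

**Theorem 1.** *Let Assumption 1 hold and define $\beta'$ by $1-\beta'=(1-\beta)/(Cn\ell^4)$. There is a procedure that makes at most*

$$C\,\frac{n^2\min\{n,\varepsilon^{-2}\}}{1-\beta}\,\ell^{11} \tag{4}$$

*tests and returns $\hat x\in X$ with the following property. If $v\in[-1,1]$ and $\mathrm{VaR}_{\beta'}(f(x^*,\xi))\le v$ for some $x^*\in X$, then with probability at least $1-\delta$,*

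$$\mathrm{VaR}_\beta(f(\hat x,\xi))\le v+\varepsilon.$$

*The procedure does not need to know $v$. In particular, if $v^*\in[-1,1]$, then $\hat x$ is an $(\varepsilon,\beta)$-solution with probability at least $1-\delta$.*

The comparison between two confidence levels means that the theorem remains useful when the worst case is infinite. It also gives bounds for the two risk measures studied by Anderson et al. (2014).

**Corollary 1.** *Let Assumption 1 hold and let $v^*\in[-1,1]$. Each of the following can be achieved with probability at least $1-\delta$.*

*(i) $\mathrm{CVaR}_\beta(f(\hat x,\xi))\le v^*+2\varepsilon$, using at most $2/\varepsilon$ times the number of tests in (4).*

*(ii) $f^*(\hat x)\le v^*+2\varepsilon$, using at most $Cn^2\min\{n,\varepsilon^{-2}\}\ell^{11}/(K\varepsilon^\tau)$ tests, provided that for known $K,\tau>0$,*

$$\mathrm{Prob}\big(f(x,\xi)>f^*(x)-\varepsilon\big)\ge K\varepsilon^\tau\quad\text{for all }x\in X. \tag{5}$$

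Condition (5) is their consistent tail condition, required at the same depth $\varepsilon$ for every $x$. The direct approach would estimate $f^*$ at each trial point and pass the estimates to a method for approximately convex functions. For small $\varepsilon$, such methods need an accuracy of about $\varepsilon/n$ (Belloni et al. 2015, Risteski and Li 2016). With a tail of power $\tau$, sampled maxima then cost about $(n/\varepsilon)^\tau$ runs per point. In part (ii) the power of $n$ does not depend on $\tau$.

## 3. A lower bound on the number of runs

One might expect exact loss values to be far more useful than single bits. In the worst case they save at most logarithmic factors.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $0<\varepsilon\le1/224$ and $1/2\le\beta<1$, and let $X$ be the unit ball. Suppose that a procedure makes at most $N$ runs and returns an $(\varepsilon,\beta)$-solution with probability at least $1/2$, for every problem that satisfies Assumption 1 and has $v^*\in[-1,1]$. Then*

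$$N\ge c\,\frac{n^2\min\{n,\varepsilon^{-2}\}}{(1-\beta)\log^2n}.$$

We describe the difficult problems here. Put $k=\lfloor n/2\rfloor$ and write $x=(u,z)\in\mathbb R^k\times\mathbb R^k$, ignoring one coordinate if $n$ is odd. Let the $k\times k$ matrix $W$ and the vector $\theta\in\mathbb R^k$ have independent $N(0,1/k)$ entries, drawn once and then fixed. Set

$$\kappa=\max\{224\varepsilon,k^{-1/2}\},\qquad \sigma=(40\log k)^{-1/2},$$

$$D(x)=\Big(|z-Wu|^2+(\kappa/32)^2(1+|u|^2)\Big)^{1/2}.$$

A run is *active* with probability $2(1-\beta)$. An active run has loss $O/7$, where

$$O=(1+\sigma G)D(x)-\kappa\,\theta^\top u \tag{6}$$

and $G$ is standard normal, conditioned on $|\sigma G|\le1/2$. Every other run has loss $-1$.

A good decision needs $u$ to be correlated with $\theta$. Away from the subspace $z=Wu$, the noise in (6) hides the linear term. The procedure must therefore either learn much of $W$, at a cost of about $k^3$ active runs, or estimate $\theta$ through the noise, at a cost of about $k^2/\kappa^2$.

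Because the noise varies with $x$, Theorem 2 says nothing about noise of fixed size. Nor does it settle the dependence on $n$ under (5).

## 4. Robust feasibility from pass/fail trials

We now turn to the constrained problem

$$\mathrm{MnCnMx}:\qquad \min_{x\in X}h(x)\quad\text{s.t. } f(x,y)\le0\ \text{ for all }y\in Y.$$

A *trial* at $x\in\mathbb R^n$ reports only whether $f(x,\xi)\le0$, so we can no longer choose the threshold. Let

$$\vartheta(\beta):=\inf\{h(x):x\in X,\ \mathrm{Prob}(f(x,\xi)>0)\le1-\beta\}.$$

For every $\beta$ this is at most the optimal value of MnCnMx.

**Theorem 3.** *Let $X$ be a known closed convex subset of the unit ball with $0\in X$, and let $h$ be known, convex and 1-Lipschitz on $\mathbb R^n$. Let $f$ be measurable. Suppose that every set $\{x\in\mathbb R^n:f(x,y)\le0\}$ is closed and convex, and contains the ball of known radius $r\le1$ about $0$. Put $\ell_r=\log(12n/(r\varepsilon\delta))$ and $1-\beta'=(1-\beta)/(Cn\ell_r^4)$. Then*

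$$C\,\frac{n^2\min\{n,(r\varepsilon)^{-2}\}}{1-\beta}\,\ell_r^{11}$$

*trials suffice to find $\hat x\in X$ such that, with probability at least $1-\delta$,*

$$\mathrm{Prob}(f(\hat x,\xi)>0)\le1-\beta\qquad\text{and}\qquad h(\hat x)\le\vartheta(\beta')+\varepsilon.$$

Thus a design with reliability $\beta$, and with cost at most $\varepsilon$ above the robust optimum, can be found without ever seeing a constraint.

For $r=1/5$ this bound is also sharp up to logarithms, when $n$ is large, $\varepsilon$ is small and $\beta\ge1/2$. To see this, write a problem from Section 3 as the minimization of $t$ over $(x,t)\in X\times[-1,3]$ subject to $f(x,y)\le t$. Since $f^*(0)\le1$, the unit ball about $(0,3)$ satisfies every constraint. After translation and scaling by $1/5$, Theorem 2 applies.

## 5. Conclusion

For convex Lipschitz losses we have determined, up to logarithmic factors, the cost of approaching the minimax value by independent simulation runs. The confidence level enters through $1/(1-\beta)$, as it does in the scenario approach. At high accuracy the dimension enters as $n^3$ in place of $n$, and one bit per run is enough.

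The constants and logarithmic factors in our method are large, and we have not tested it numerically. It would be useful to know the exact dependence on $n$ under a consistent tail condition. Another open question is how the cost falls when each scenario can be replayed a limited number of times.

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Anderson E, Xu H, Zhang D (2014) Confidence levels for CVaR risk measures and minimax limits. Optimization Online. Revised version in *Mathematical Programming* (2020), 180:327–370.

Arnold DV, Hansen N (2012) A (1+1)-CMA-ES for constrained optimisation. *Proceedings of GECCO*.

Belloni A, Liang T, Narayanan H, Rakhlin A (2015) Escaping the local minima via simulated annealing: optimization of approximately convex functions. *Proceedings of COLT*.

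Calafiore G, Campi MC (2005) Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46.

Campi MC, Garatti S (2008) The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19:1211–1230.

Cardoso AR, Xu H (2019) Risk-averse stochastic convex bandit. *Proceedings of AISTATS*.

Flaxman AD, Kalai AT, McMahan HB (2005) Online convex optimization in the bandit setting: gradient descent without a gradient. *Proceedings of SODA*.

Fokkema H, van der Hoeven D, Lattimore T, Mayo JJ (2024) Online Newton method for bandit convex optimisation. *Proceedings of COLT*.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Lattimore T, György A (2023) A second-order method for stochastic bandit convex optimisation. *Proceedings of COLT*.

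Lee JCH, Valiant P (2016) Optimizing star-convex functions. *Proceedings of FOCS*.

Mohajerin Esfahani P, Sutter T, Lygeros J (2015) Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Transactions on Automatic Control*, 60:46–58.

Oishi Y (2007) Polynomial-time algorithms for probabilistic solutions of parameter-dependent linear matrix inequalities. *Automatica*, 43:538–545.

Polyak BT (2001) Random algorithms for solving convex inequalities. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier.

Rajaraman N (2026) The price of hidden curvature. Preprint (cited from memory).

Risteski A, Li Y (2016) Algorithms and matching lower bounds for approximately-convex optimization. *Advances in Neural Information Processing Systems* 29.

Rockafellar RT, Uryasev S (2000) Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–41.

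Shamir O (2013) On the complexity of bandit and derivative-free stochastic convex optimization. *Proceedings of COLT*.

*Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body.* Preprint, arXiv:2612.49284.

## 6. Appendix

**Proof of Proposition 1.** There are six steps.

*Step 1: selecting a candidate.* Call $x$ *good* if $\mathrm{Prob}(g(x)>\varepsilon)\le1/4$. Steps 2–6 show that, under the hypothesis of (ii), one search records a good candidate with probability at least $1/4$.

The procedure makes $j=\lceil4\log(2/\delta)\rceil$ independent searches. Under that hypothesis it obtains a good candidate except with probability $\delta/2$. It checks each candidate on $\lceil32\log(2jT/\delta)\rceil$ fresh blocks, and accepts it if $g(x)>\varepsilon$ in at most $3/8$ of them. By Hoeffding's inequality, except with probability $\delta/2$, every good candidate is accepted and every accepted candidate has $\mathrm{Prob}(g(x)>\varepsilon)\le1/2$.

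The procedure returns the projection $\bar x$ onto $X$ of an accepted candidate $x$, if there is one. Since $f(\bar x,y)\le f(x,y)+\mathrm{dist}(x,X)$, the probability $p_0$ that $f(\bar x,\xi)>U+3\varepsilon$ satisfies $(1-p_0)^m\ge1/2$. Hence $p_0\le1/m\le1-\beta$, which is (i). The count of tests follows from $T\le Cn^2\min\{n,\varepsilon^{-2}\}\Lambda^8$, $\Lambda\le\ell$ and $m\le2/(1-\beta)$.

*Step 2: the information in one bit.* From now on assume the hypothesis of (ii). Call a block *regular* if $\max_jf(x^*,\xi^j)\le U$. If $C$ is large enough, a block is irregular with probability at most

$$q:=1/(1000\Lambda R).$$

For a regular block, $g\le0$ on the ball of radius $\varepsilon$ about $x^*$.

Fix the current state, which satisfies $|\mu|\le1$ and $\|A\|\le1$. Put $x=\mu+AZ$ and $d=A^{-1}(x^*-\mu)$. In Steps 2–5, $E$ denotes expectation over $Z$ and $s$ with the block held fixed.

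We have $E[b\mid Z]=\phi(g(x))$, where $\phi$ is the distribution function of $s$. Its derivative is $\phi'(t)=1/(\Lambda t)$ on $(\varepsilon,12\sqrt n)$ and zero elsewhere. Let $\Gamma$ be the gradient of the Lipschitz function $Z\mapsto\phi(g(x))$. Then $|\Gamma|\le2\|A\|/(\varepsilon\Lambda)$, and Gaussian integration by parts gives

$$E[bZ]=E\Gamma,\qquad E[b(ZZ^\top-I)]=E[\Gamma Z^\top]. \tag{7}$$

Define
$$H=E[\Gamma^\top Z],\qquad J=\Gamma^\top(Z-d),\qquad \chi=\mathbf 1\{\varepsilon<g(x)<12\sqrt n\}.$$

For a regular block and $|v|\le1$, convexity gives $\nabla g(x)^\top(x-x^*-\varepsilon v)\ge g(x)$. Multiplying by $\phi'(g(x))$ and optimizing over $v$, we obtain almost surely

$$J\ge\varepsilon|A^{-1}\Gamma|+\chi/\Lambda. \tag{8}$$

Let $p$ be the probability that $g(x)>\varepsilon$, over both $Z$ and the block. A regular block has $g(x)\le2(2+|Z|)$, and $|Z|\ge4\sqrt n$ has probability at most $1/16$. Therefore

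$$p>1/8\quad\Longrightarrow\quad\mathrm{Prob}(\text{block regular and }\chi=1)\ge1/16-q. \tag{9}$$

If $p\le1/8$, Markov's inequality shows that the candidate drawn at this state is good with probability at least $1/2$. So it is enough to prove that, with probability at least $1/2$, one of the $T$ iterations starts with $p\le1/8$.

*Step 3: a geometric estimate.* We claim that for a regular block

$$E|\Gamma^\top Z|\le H+1/2. \tag{10}$$

Let $\rho_n$ be the standard normal density on $\mathbb R^n$. For $s>0$, let $\nu$ be the outer unit normal of the convex set $B_s=\{z:g(\mu+Az)\le s\}$. The coarea formula gives

$$E(-\Gamma^\top Z)_+=\int\phi'(s)\int_{\partial B_s}(-\nu^\top z)_+\,\rho_n(z)\,d\mathcal H^{n-1}(z)\,ds.$$

If $0\in B_s$, the inner integral vanishes. Otherwise let $te$ be the point of $B_s$ nearest to $0$, with $t>0$ and $|e|=1$. On $\partial B_s$ we have $-\nu^\top z\le-t\,\nu^\top e$ and $e^\top z\ge t$.

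The part of $\partial B_s$ where $\nu^\top e<0$ projects injectively onto $e^\perp$, with Jacobian $|\nu^\top e|$. So the inner integral is at most $t\rho_1(t)\le1/4$. Hence $E(-\Gamma^\top Z)_+\le1/4$, which proves (10).

*Step 4: the case $\varepsilon^{-2}\le n$.* Here $A=\varepsilon I/(64\sqrt n)$ throughout, so $H\le1/(32\Lambda)$. Projection does not increase $|d|^2$. The expected change in $|d|^2$ is therefore at most

$$2\gamma E[d^\top\Gamma]+\gamma^2n=2\gamma(H-EJ)+\omega\gamma.$$

For a regular block we use (8). For an irregular block we use $|d^\top\Gamma|\le4/(\varepsilon\Lambda)$. If $p>1/8$, averaging over blocks with (9) bounds the expected change by

$$\frac\gamma\Lambda\Big(\frac1{16}-2\Big(\frac1{16}-q\Big)+\frac{8q}\varepsilon+\frac1{200}\Big)\le-\frac\gamma{32\Lambda},$$

since $q\le\varepsilon/1000$.

Number the states from $0$, and let $t_0$ be the first time at which $p\le1/8$, capped at $T$. Initially $|d|^2\le4096n/\varepsilon^2$. By optional stopping, the mean of $t_0$ is at most $2^{17}n\Lambda/(\gamma\varepsilon^2)\le T/2$. Thus $t_0<T$ with probability at least $1/2$.

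*Step 5: a potential for the case $\varepsilon^{-2}>n$.* Put

$$M=dd^\top+\varepsilon^2\Sigma^{-1},\qquad Q=\mathrm{tr}\,M,\qquad w=(2+\omega)\gamma/\eta,$$

$$\Phi=Q+w\log\det\Sigma+nw\log(2w/\varepsilon^2).$$

Every $\lambda>0$ satisfies $\varepsilon^2/(2\lambda)+w\log\lambda\ge-w\log(2w/\varepsilon^2)$. Summing over the eigenvalues of $\Sigma$ gives

$$\Phi\ge Q/2. \tag{11}$$

Item 4 of the iteration does not increase $\Phi$. The projection cannot increase $|d|$. Lowering an eigenvalue $\lambda>1$ to 1 adds at most $(4+\varepsilon^2)(1-1/\lambda)\le5\log\lambda$ to $Q$, and removes $w\log\lambda$ from the second term, where $w\ge5$.

In item 3 the change in $Q$ is exactly

$$b\Big[2\gamma d^\top Z+\eta(Z^\top MZ-Q)+\gamma^2|Z|^2+2\eta\gamma(d^\top Z)(|Z|^2-1)+\eta\gamma^2(|Z|^4-|Z|^2)\Big].$$

Since $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$, the change in $\log\det\Sigma$ is at most

$$-\eta b(|Z|^2-n)+\eta^2\big(n-1+(|Z|^2-1)^2\big).$$

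Suppose that $Q\le R^2$. Using $E(|Z|^2-1)^2=n^2+1$, the expected change in $\Phi$ is at most

$$\mathcal L+\gamma^2n+3\eta\gamma Rn+3\eta\gamma^2n^2+2w\eta^2n^2\le\mathcal L+(\omega+9\omega^2)\gamma\le\mathcal L+2\omega\gamma, \tag{12}$$

where

$$\mathcal L=2\gamma E[b\,d^\top Z]+\eta E[b(Z^\top MZ-Q)]-w\eta E[b(|Z|^2-n)].$$

For any block, $0\le b\le1$ gives
$$\mathcal L\le2\gamma R+\eta R^2+w\eta\sqrt{2n}\le8\gamma R.$$

For a regular block we need a sharper bound. By (7),

$$\mathcal L=2\gamma(H-EJ)+\eta E[\Gamma^\top MZ]-(2+\omega)\gamma H. \tag{13}$$

By (8),

$$|M^{1/2}\Gamma|\le|d^\top\Gamma|+\varepsilon|A^{-1}\Gamma|\le|\Gamma^\top Z|+2J.$$

We also have the crude bound $|M^{1/2}\Gamma|\le2R/\varepsilon$.

Because $\mathrm{tr}\,M\le R^2$, Jensen's inequality gives $E\exp(|M^{1/2}Z|^2/(4R^2))\le\sqrt2$. So the event $|M^{1/2}Z|>aR$ has probability at most $\sqrt2\,e^{-a^2/4}$. By the Cauchy–Schwarz inequality, it contributes at most $3R^2e^{-a^2/8}/\varepsilon=R/2$ to $E[\Gamma^\top MZ]$. Together with (10), this yields

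$$E[\Gamma^\top MZ]\le aR\,(2EJ+H+1).$$

Substitute this into (13) and use $\eta aR=\omega\gamma$. The terms in $H$ cancel, and (8) gives

$$\mathcal L\le-2(1-\omega)\gamma EJ+\omega\gamma\le-\frac\gamma\Lambda E\chi+\omega\gamma.$$

Now average (12) over blocks and use (9). Whenever $Q\le R^2$ and $p>1/8$, the expected change in $\Phi$ is at most

$$\frac\gamma\Lambda\Big(-\frac1{16}+q+8\Lambda Rq+\frac3{200}\Big)\le-\frac\gamma{32\Lambda}. \tag{14}$$

*Step 6: stopping.* The initial potential satisfies $\Phi_0\le2nw\log(2w/\varepsilon^2)$, and $w\le401\Lambda aR$. Both $a^2$ and $\log(2w/\varepsilon^2)$ are at most $C\Lambda\log C_0$, with $C$ independent of $C_0\ge3$. Since $R=C_0n\Lambda^3$, a large enough $C_0$ gives $\Phi_0\le R^2/8$.

Let $t_0$ be the first time at which $p\le1/8$ or $Q>R^2$, capped at $T$. By (14) and optional stopping, the mean of $\Phi_{t_0}+\gamma t_0/(32\Lambda)$ is at most $R^2/8$. By (11) and Markov's inequality, each of the events $Q_{t_0}>R^2$ and $t_0=T$ has probability at most $1/4$. Outside these events an iteration starts with $p\le1/8$, as required. ∎

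**Proof of Theorem 1.** Put $j=\lceil\log_2(8/\varepsilon)\rceil$. Use Proposition 1 with accuracy $\varepsilon/4$ and failure probability $\delta/(j+1)$. This changes $\ell$ by at most a constant factor.

Call the procedure first at $U=1$, and then bisect $[-1,1]$ a total of $j$ times. The midpoint becomes the upper end if a point is returned, and the lower end otherwise.

With probability at least $1-\delta$, every call satisfies (i) and (ii). The first call then returns a point, and the lower end never exceeds $v$. The final upper end is therefore at most $v+\varepsilon/4$. By (i), the last point returned has $\mathrm{VaR}_\beta$ at most $v+\varepsilon$. ∎

**Proof of Corollary 1.** Part (i). Apply Theorem 1 with $1-\beta$ replaced by $(1-\beta)\varepsilon/2$. The Lipschitz condition gives $f(\hat x,\xi)\le v^*+2$. Now take $t=v^*+\varepsilon$ in the formula of Rockafellar and Uryasev (2000),

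$$\mathrm{CVaR}_\beta(f(\hat x,\xi))=\min_t\Big\{t+\frac{E(f(\hat x,\xi)-t)_+}{1-\beta}\Big\}.$$

Part (ii). Apply Theorem 1 with $1-\beta=K\varepsilon^\tau/2$. If $f^*(\hat x)>v^*+2\varepsilon$, then (5) contradicts (1). ∎

**Proof of Theorem 2.** We use the problems of Section 3. Let

$$T=\lfloor c_1k^2/(\kappa^2\log^2k)\rfloor,$$

where $c_1\in(0,1)$ is a small absolute constant chosen at the end. The constants $C$ below do not depend on $c_1$. For large $k$ we have $k\le T\le k^3$. We suppose that $N\le T/(20(1-\beta))$ and derive a contradiction in four steps. This proves the theorem, since $\kappa^{-2}=\min\{k,(224\varepsilon)^{-2}\}$.

*Step 1: a solution is correlated with $\theta$.* With probability tending to 1 as $k\to\infty$, we have $\|W\|\le3$ and $1/2\le|\theta|\le2$. On this event (6) is convex in $x$, with Lipschitz constant at most $1.5\times3.2+2\le7$. So Assumption 1 holds.

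At the feasible point $u=\theta/(4|\theta|)$, $z=Wu$, the value of (6) is at most $\kappa/16-\kappa/8$. Thus $-1\le v^*\le-\kappa/112$.

Let $\hat x=(\hat u,\hat z)$ be an $(\varepsilon,\beta)$-solution. Active runs have probability greater than $1-\beta$, so some active loss at $\hat x$ is at most $v^*+\varepsilon\le-\kappa/224$. Every active loss at $\hat x$ is at least $-\kappa\theta^\top\hat u/7$. Hence $\theta^\top\hat u\ge1/32$.

Inactive runs carry no information, so the procedure can generate them itself. By Markov's inequality, more than $T$ runs are active with probability at most $1/10$. In that case we stop and return $0$. Removing the conditioning on $G$ changes the law of $T$ observations by at most $2Tk^{-5}$ in total variation.

After adding dummy queries, we obtain a procedure with exactly $T$ adaptive queries $x_t=(u_t,z_t)$. It observes values $O_t$ given by (6) with independent *unconditioned* standard normals $G_t$. For large $k$ its output satisfies

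$$|\hat u|\le1,\qquad\mathrm{Prob}(\theta^\top\hat u\ge1/32)\ge1/3. \tag{15}$$

All probabilities and expectations below include the randomness of $W$ and $\theta$. Define

$$D_t=D(x_t),\quad v_t=\frac{u_t}{D_t},\quad r_t=\frac{z_t-Wu_t}{D_t},\quad V_t=I+\sum_{i\le t}v_iv_i^\top,\quad V=V_T.$$

Then $|r_t|\le1$ and $|v_t|\le32/\kappa\le32\sqrt k$.

*Step 2: the score for $W$.* For the analysis, attach to each query an extra observation $O_t'=\log D_t+G_t'$. The $G_t'$ are independent, with density $\cos^2(\pi s/2)$ on $[-1,1]$. In Steps 2 and 3 the *data* are $\theta$, the random choices of the procedure, and all the pairs $(O_t,O_t')$. The queries are functions of the data.

The derivative of the log likelihood of $(O_t,O_t')$ with respect to $\log D_t$ is

$$\zeta_t=G_t^2+G_t/\sigma-1+\pi\tan(\pi G_t'/2).$$

It has mean zero and variance $2+\sigma^{-2}+\pi^2\le C\log k$. The gradient of $\log D_t$ with respect to $W$ is $-r_tv_t^\top$. So the gradient of the full log likelihood is $S=S_T$, where

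$$S_t=-\sum_{i\le t}\zeta_ir_iv_i^\top.$$

The variable $\zeta_t$ is independent of $(S_{t-1},V_t,r_t,v_t)$. Also $V_t\succeq V_{t-1}$ and $v_t^\top V_t^{-1}v_t=1-\det V_{t-1}/\det V_t$. It follows that

$$E\|S_tV_t^{-1/2}\|_F^2\le E\|S_{t-1}V_{t-1}^{-1/2}\|_F^2+C\log k\;E\log\frac{\det V_t}{\det V_{t-1}}.$$

Summing, and using $\log\det V\le k\log(1+1024kT)$, gives

$$E\|SV^{-1/2}\|_F^2\le Ck\log^2k. \tag{16}$$

*Step 3: $V$ has few large eigenvalues.* Define two functions of the data:

$$\hat V=I+\sum_te^{-2O_t'}u_tu_t^\top,\qquad \hat W=\arg\min_{W'}\Big\{\|W'\|_F^2+\sum_te^{-2O_t'}|z_t-W'u_t|^2\Big\}.$$

Since $|G_t'|\le1$, we have $e^{-2}V\preceq\hat V\preceq e^2V$. Put $\Delta=\|(W-\hat W)\hat V^{1/2}\|_F$. The quadratic defining $\hat W$ exceeds its minimum at $W$ by $\Delta^2$, and that minimum is nonnegative. Therefore

$$E\Delta^2\le E\|W\|_F^2+e^2T=k+e^2T\le9T. \tag{17}$$

Fix $\lambda>0$. Let $\Pi$ be the orthogonal projector onto the eigenvectors of $\hat V$ whose eigenvalues exceed $\lambda$. For fixed data, the field $W\mapsto(W-\hat W)\Pi$ is affine, with divergence $k\,\mathrm{tr}\,\Pi$.

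For fixed data, the product of the prior density and the likelihood is continuously differentiable in $W$ and has Gaussian decay. Where it is positive, its logarithmic gradient is $S-kW$. Where it vanishes, so does its gradient. Integrating by parts in $W$, and then integrating over the data, we obtain

$$k\,E\,\mathrm{tr}\,\Pi=E\big\langle kW-S,\,(W-\hat W)\Pi\big\rangle. \tag{18}$$

Since $\Pi$ commutes with $\hat V$,

$$|\langle kW,(W-\hat W)\Pi\rangle|\le\frac{k\|W\|_F\,\Delta}{\sqrt\lambda},\qquad |\langle S,(W-\hat W)\Pi\rangle|\le e\,\|SV^{-1/2}\|_F\,\Delta.$$

Both bounds are integrable by (16) and (17), which justifies the use of Fubini's theorem in (18). The Cauchy–Schwarz inequality now gives

$$\frac{E\,\mathrm{tr}\,\Pi}{k}\le3\sqrt{\frac T{k\lambda}}+C\sqrt{\frac T{k^3}}\,\log k. \tag{19}$$

Because $V\preceq e^2\hat V$, at most $\mathrm{tr}\,\Pi$ eigenvalues of $V$ exceed $e^2\lambda$.

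*Step 4: $\theta$ remains unknown.* Now condition on $W$, the random choices of the procedure, and $O_1,\dots,O_T$. Given $W$, the observations are linear in $\theta$, with Gaussian errors of known variances $\sigma^2D_t^2$. The conditional law of $\theta$ is therefore normal, with inverse covariance matrix

$$P=kI+(\kappa/\sigma)^2(V-I).$$

Let $\bar\theta$ be its mean, and let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $V$. Then

$$E|\bar\theta|^2=1-E\,\mathrm{tr}\,P^{-1}\le E\sum_{i=1}^k\min\Big\{\frac1k,\frac{\kappa^2\lambda_i}{\sigma^2k^2}\Big\}\le\frac{E\,\mathrm{tr}\,\Pi}k+\frac{e^2\kappa^2\lambda}{\sigma^2k}.$$

Choose $\lambda=c_1^{1/3}k/(\kappa^2\log k)$. By (19), the definition of $T$ and the inequality $\kappa^2\ge1/k$, the right side is at most $Cc_1^{1/3}$.

The vector $\hat u$ is determined by the variables on which we conditioned, and $P^{-1}\preceq I/k$. Hence

$$E(\theta^\top\hat u)^2\le E|\bar\theta|^2+1/k\le Cc_1^{1/3}+1/k.$$

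On the other hand, (15) gives $E(\theta^\top\hat u)^2\ge1/3072$. For small $c_1$ and large $k$ this is a contradiction. ∎

**Proof of Theorem 3.** Let $\psi(\cdot,y)$ be the Minkowski functional of $\{x:f(x,y)\le0\}$. It is convex and $1/r$-Lipschitz. For $t>0$, we have $\psi(x,y)\le t$ exactly when $f(x/t,y)\le0$. For $z\in\mathbb R$ define

$$f_z(x,y)=\max\{r(\psi(x,y)-1),\ h(x)-z,\ 0\}.$$

This loss satisfies Assumption 1. A test of whether $f_z(x,\xi)>u$ needs at most one trial. If $u<\max\{h(x)-z,0\}$ the answer is yes. Otherwise it is decided by a trial at $x/(1+u/r)$.

Apply Proposition 1 to $f_z$, with $U=0$ and accuracy $\varepsilon'=r\varepsilon/12$. The hypothesis of (ii) holds if $z>\vartheta(\beta')$, and also if $z=h(0)$.

Suppose that a returned point $x$ satisfies (i), and put $\hat x=x/(1+3\varepsilon'/r)\in X$. Then $\mathrm{Prob}(f(\hat x,\xi)>0)\le1-\beta$. Also $h(x)\le z+3\varepsilon'$, because this term of $f_z$ is not random. Therefore

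$$h(\hat x)\le z+3\varepsilon'+3\varepsilon'/r\le z+\varepsilon/2.$$

Finally, $\vartheta(\beta')$ lies in $[h(0)-1,h(0)]$. Start at $z=h(0)$ and bisect this interval to width $\varepsilon/2$, dividing $\delta$ among the calls as in the proof of Theorem 1. With probability at least $1-\delta$ the lower end never exceeds $\vartheta(\beta')$, and the last point obtained has both required properties. ∎
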